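\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\RR{\mathbb{R}}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\dist{\operatorname{dist}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Supply-Demand Coordination under Binary Human Feedback\\Is Almost as Fast as a Single Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many questions a supplier must ask to coordinate human buyers who only answer ``more'' or ``less.'' In each round, the supplier posts one price vector for all buyers, offers each buyer an amount, and receives one bit from each. A single buyer already requires about $\log_2(1/\eps)$ rounds for accuracy $\eps$. We propose a deterministic protocol, Sign Sweep, that returns an exactly feasible allocation and prices with normalized duality gap at most $\eps$ in $O(\log(1/\eps)(\log\log(1/\eps))^2)$ rounds. The constant is absolute: it does not depend on the number of buyers, the number of resources, or the constraints. The costs are separable, convex, and Lipschitz, and need not be smooth or strongly convex. The bound is optimal up to the doubly logarithmic factor, even among protocols in which buyers disclose exact utilities and marginal utilities. We also show that the protocol tolerates indifferent and inconsistent buyers.
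\end{abstract}

\section{Introduction}

Prices are the standard tool for dividing bandwidth, power, and other scarce resources among buyers with private utilities. The supplier announces prices, the buyers react, and the exchange is repeated until demand fits supply. This loop is usually modeled by dual ascent or by primal-dual gradient dynamics (PDGD) \cite{Kelly}\cite{Palomar}.

Miyaoka, Urata, and Inoue \cite{MUI} observed that a person cannot report a marginal utility, but can say whether an offered amount is too small or too large. They introduced Sign PDGD, which runs on this information alone. For separable quadratic costs and linear constraints, they proved its convergence in continuous time under a bound on the price velocity, and they left discrete time for future work.

However, convergence alone does not make coordination with people viable. Every round is a question that each buyer has to answer, and a market may have thousands of coupled resources. The decisive issue is how the number of rounds grows with the size of the market, and how much of it is due to the coarseness of the answers.

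In this paper, we show that the size of the market costs nothing and the coarseness costs almost nothing. Let $R(\eps)$ be the smallest number of rounds that guarantees a normalized duality gap $\eps$, over all numbers of buyers and resources, all convex supply constraints, and all separable convex costs satisfying Assumptions~\ref{A:feas} and \ref{A:range} below. We prove
\begin{align}\label{E:main}
\log_2\tfrac1\eps-2\le R(\eps)\le O\bigl(\log\tfrac1\eps\,(\log\log\tfrac1\eps)^2\bigr).
\end{align}
The lower bound is the elementary one for bisection with a single buyer. The upper bound is the contribution of this paper.

The protocol, Sign Sweep, repeatedly clears a model market built from the answers. The difficulty is that the buyers must be examined at widely different price scales, although they all face the same price vector. The key point is to take trial prices along the directions in which the price vector has already moved. Every buyer is then examined at the scale of its own price change. We divide the analysis into a \textit{tracking} part, in which each buyer's model error is bounded by a small fraction of its recent motion, and a \textit{contraction} part, in which these errors are summed without any factor depending on the dimension.

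Regarding earlier bounds, cutting-plane methods on the dual problem use $O(M\log(1/\eps))$ exact demand queries for $M$ resources, with $\eps$ relative to the range of the dual function \cite{NY}; see \cite{PLW} for Walrasian prices. The work \cite{Dong} minimizes decomposable nonsmooth functions with nearly linearly many subgradient queries in the total dimension, asked one after another. The work \cite{HS} solves separable problems through piecewise linear models whose size depends on the dimension and on the subdeterminants of the constraints. Under limited communication, \cite{Magnusson} obtains logarithmic bit complexity for dual decomposition on a class of single-supplier problems, \cite{Nekouei} bounds the rate of quantized primal-dual methods, and \cite{DP} studies sign-based allocation, whose error is governed by the step size. For general convex problems, bitwise queries cost an extra factor of the dimension \cite{BKM}. To our knowledge, no published method attains the upper bound in \eqref{E:main}, even with exact feedback.

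Several ingredients are borrowed. Logarithmic grids and zooming come from quantized control \cite{EM}\cite{BL}, the dyadic schedule is that of a binary indexed tree \cite{Fenwick}, and the use of monotone amount-price curves goes back to \cite{Minty}. Reaching high accuracy through models of constant relative accuracy is the principle of iterative refinement \cite{AKPS}.

\section{Sign Sweep}
In this section, we state the coordination problem and the feedback model. Then, we describe the protocol.

\subsection{Problem Setting}
We consider $N$ buyers, $M$ resources, and the problem
\begin{align}\label{E:prob}
\min_{x\in[0,1]^N} f(x):=\sum_{i=1}^N f_i(x_i)
\quad\text{s.t.}\quad G^\top x\in S.
\end{align}
The cost $f_i$, the negative of the utility of buyer $i$, is private. The supplier knows $G\in\RR^{N\times M}$ and the closed convex set $S\subset\RR^M$. Linear constraints $Ax=b_0$, $Cx\le d_0$, as in \cite{MUI}, correspond to $G=[A^\top\ C^\top]$ and a polyhedral $S$. A price vector $z\in\RR^M$ charges buyer $i$ the unit price $v_i$, where $v=Gz$.

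\begin{assumption}[Feasibility]\label{A:feas}
The set $G^\top[0,1]^N$ meets the relative interior of $S$, or it meets $S$ and $S$ is polyhedral.
\end{assumption}

\begin{assumption}[Price Range]\label{A:range}
The supplier knows $u\in\RR^M$ such that, for all $i$, $\omega_i:=|(Gu)_i|>0$ and $f_i$ is convex and $\omega_i$-Lipschitz on $[0,1]$.
\end{assumption}

Let $W:=\sum_i\omega_i$, which bounds the variation of $f$. With $\sigma(z):=\sup_{y\in S}z^\top y$, the dual function is
\begin{align}
D(z):=\min_{x\in[0,1]^N}\{f(x)+\ip{Gz}{x}\}-\sigma(z).
\end{align}
We call $(x,z)$ an \textit{$\eps$-equilibrium} if $x$ is feasible and
\begin{align}
f(x)-D(z)\le\eps W.
\end{align}
The left-hand side is the total amount that the buyers and the supplier could gain by changing their quantities at the prices $z$. By weak duality, it also bounds the suboptimality of $x$.

\begin{remark}
A vector $u$ can be found whenever $G$ has no zero row and Lipschitz bounds are known. For a $0$-$1$ routing matrix and $1$-Lipschitz utilities, $u=(1,\dots,1)^\top$ works and $W\le NM$. No bound on the optimal prices is assumed. A buyer with additive utilities for several goods is represented by several indices.
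\end{remark}

\subsection{Binary Human Feedback}
The demand of buyer $i$ at a unit price $v\in\RR$ is the interval
\begin{align}
X_i(v):=\operatorname*{argmin}_{x\in[0,1]}\{f_i(x)+vx\}.
\end{align}
Demand is monotone: if $x\in X_i(v)$ and $x'\in X_i(v')$, then $(x-x')(v-v')\le0$. It equals $\{0\}$ for $v>\omega_i$ and $\{1\}$ for $v<-\omega_i$. Every $x\in[0,1]$ is demanded at some $v\in[-\omega_i,\omega_i]$.

In one \textit{round}, the supplier posts trial values $z\in\RR^M$ and $x\in[0,1]^N$, and each buyer answers ``more'' or ``less.'' With $v=Gz$, ``more'' is \textit{truthful} if $\max X_i(v_i)\ge x_i$, and ``less'' is truthful if $\min X_i(v_i)\le x_i$. If both are truthful, either may be given. Answers are truthful until Section~\ref{S:robust}.

For differentiable $f_i$, the answer is the sign of $f_i'(x_i)+v_i$. This is the signal that drives the update $\dot x=-\eta_x\sgn(\nabla f(x)+Gz)$ of Sign PDGD. As there, intermediate amounts need not be feasible. Trial prices may have either sign. The final prices of inequality constraints are nonnegative, because $\sigma(z)$ is finite at an $\eps$-equilibrium.

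\subsection{Sign Sweep: Probing along Past Price Changes}
Fix the number of stages $T\ge2$, and let $\theta:=2^{-13}$ and $\zeta:=\theta^T$. From now on, the subscript $i$ refers to buyers and the subscripts $s,t,\tau$ refer to stages. The protocol has three components.

\textit{Probe.} A probe keeps the price vector fixed. Each buyer is assigned at most three \textit{anchors} $c\in[0,1]$. Its grid consists of $0$, $1$, the anchors, and all points $c\pm\zeta(1+\theta)^j$, $j=0,1,\dots$, that lie in $[0,1]$. The grid has $O(T)$ points. Starting from $(a,b)=(0,1)$, the supplier offers the median grid point between $a$ and $b$. This point replaces $a$ after ``more'' and $b$ after ``less.'' All buyers are treated simultaneously, and after $O(\log T)$ rounds each has adjacent grid points $a<b$.

The supplier stores the \textit{record} $(\pi,a,b)$, where $\pi$ is the buyer's unit price in the probe. The interval $[a,b]$ meets $X_i(\pi)$, and the spacing of the grid gives
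\begin{align}\label{E:grid}
b-a\le\max\{\zeta,\ \theta\dist(c,[a,b])\}
\end{align}
for every anchor $c$.

\textit{Sweep.} A sweep of size $n$ from $(x_t,z_t)$ in the direction $g\in\RR^M$ makes probes at $z_t+\xi_jg$ in the order $j=-n,\dots,J_n$, where
\begin{align}
\xi_j:=\theta^{2n}(1+\theta)^j
\end{align}
and $J_n$ is the first index with $\xi_j\ge\theta^{-n}$. The anchors of buyer $i$ are $x_{t,i}$ and, for $j>-n$, the two endpoints of its preceding record in this sweep. A sweep consists of $O(n)$ probes.

\textit{Model.} For $y\in(0,1]$, let $m_i(y)$ be the largest of $-\omega_i$ and the prices $\pi$ of all records $(\pi,a,b)$ of buyer $i$ with $a\ge y$. This is the willingness to pay revealed so far. It is a nonincreasing step function with values in $[-\omega_i,\omega_i]$. Hence,
\begin{align}
\tilde f_i(x):=-\int_0^x m_i(y)\,dy
\end{align}
is convex, piecewise linear, and $\omega_i$-Lipschitz.

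Let $n(t)$ be the largest power of two dividing $t\ge1$, and let $n(0):=T$. Sign Sweep proceeds as follows.
\begin{enumerate}
\item At stage $0$, take any feasible $x_0$ and $z_0=0$. Make sweeps of size $n(0)$ in the directions $\pm u$.
\item At stage $t=1,\dots,T$, compute a primal-dual solution $(x_t,z_t)$ of \eqref{E:prob} with the current $\tilde f_i$ in place of $f_i$. From this pair, make sweeps of size $n(t)$ in the four directions
\begin{align}
\pm(z_t-z_{t-n(t)}),\qquad \pm u.
\end{align}
\item With $w_t:=2^t/(2^{T+1}-1)$, return
\begin{align}\label{E:out}
(\bar x,\bar z):=\sum_{t=0}^T w_t(x_t,z_t).
\end{align}
\end{enumerate}

Let $v_t:=Gz_t$. A primal-dual solution is a pair such that $x_{t,i}$ minimizes $\tilde f_i(x)+v_{t,i}x$ on $[0,1]$ for all $i$, and
\begin{align}\label{E:supply}
G^\top x_t\in S,\qquad \sigma(z_t)=\ip{v_t}{x_t}.
\end{align}
It exists under Assumption~\ref{A:feas}. Indeed, the least model cost subject to $G^\top x=y$ is a polyhedral function of $y$ with compact domain. Thus the subdifferential sum rule \cite[Thm.~23.8]{Rock} applies to its sum with the indicator of $S$. Note that \eqref{E:supply} also holds for $t=0$. For polyhedral $S$, each stage solves one linear program.

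\section{Theoretical Analysis}
In this section, we prove \eqref{E:main}. We first show that each iterate is close to every buyer's true demand curve. Then, we show that this forces the duality gap to decrease geometrically.

\subsection{Setting and Notation}
We drop the subscript $i$ when a single buyer is considered. Absolute values of vectors are element-wise.

\begin{lemma}[Consistency of the Model]\label{L:cons}
Let $(\pi,a,b)$ be a record made before stage $t\ge1$. If $v_t<\pi$, then $x_t\ge a$. If $v_t>\pi$, then $x_t\le b$. Moreover, $x_t=0$ if $v_t>\omega$, and $x_t=1$ if $v_t<-\omega$.
\end{lemma}
\begin{proof}
If $v_t<\pi$, then $m>v_t$ on $(0,a]$, so $\tilde f(x)+v_tx$ is strictly decreasing there. Next, let $v_t>\pi$ and $b<1$. Then $\pi\ge-\omega$, and by monotonicity every record $(\pi',a',b')$ with $a'>b$ has $\pi'\le\pi$. Hence $m<v_t$ on $(b,1]$, and $\tilde f(x)+v_tx$ is strictly increasing there. The last claim holds because $\tilde f$ is $\omega$-Lipschitz.
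\end{proof}

The prices $v_t$ can be arbitrarily large. For the analysis, let $p_{t,i}$ be the projection of $v_{t,i}$ onto $[-\omega_i/\theta,\omega_i/\theta]$, and let
\begin{align}
\Omega_i:=2\omega_i/\theta,\qquad \bar\Omega:=\textstyle\sum_i\Omega_i=2^{14}W.
\end{align}
By Lemma~\ref{L:cons}, $v_{t,i}>p_{t,i}$ only if $x_{t,i}=0$, and $v_{t,i}<p_{t,i}$ only if $x_{t,i}=1$. Therefore,
\begin{align}\label{E:clip}
\ip{p_t}{x-x_t}\le\ip{v_t}{x-x_t},\quad x\in[0,1]^N.
\end{align}
For feasible $x$, the right-hand side is nonpositive by \eqref{E:supply}. Adding this inequality for two stages gives
\begin{align}\label{E:mono}
\ip{x_s-x_t}{p_s-p_t}\ge0.
\end{align}

\subsection{Tracking}
In this subsection, we fix one buyer. The following lemma is the main step of the analysis.

\begin{lemma}[Tracking of the Demand Curve]\label{L:track}
For each $0\le t\le T$, there are $q_t\in[-\omega/\theta,\omega/\theta]$ and $y_t\in X(q_t)$ such that
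\begin{align}
|x_t-y_t|&\le8\max\bigl\{\theta^t,\max_{1\le k\le t}\theta^k|x_t-x_{t-k}|\bigr\},\label{E:tx}\\
|p_t-q_t|&\le8\max\bigl\{\theta^t\Omega,\max_{1\le k\le t}\theta^k|p_t-p_{t-k}|\bigr\}.\label{E:tp}
\end{align}
\end{lemma}
\begin{proof}
We may ignore the bound on $q_t$, since projecting $q_t$ onto the interval preserves $X(q_t)$ and does not increase $|p_t-q_t|$.

\textit{Step 1: Simple cases.} For $t=0$, take $q_0=0$ and any $y_0\in X(0)$. If $|v_t|>\omega$, take $(y_t,q_t)=(x_t,p_t)$. Now let $t\ge1$ and $|v_t|\le\omega$. Then $p_t=v_t$, and for all $s$,
\begin{align}\label{E:pv}
|p_t-p_s|\ge\min\{|v_t-v_s|,\ \omega/(4\theta)\}.
\end{align}
If $|v_t-v_{t-1}|\ge\omega/(4\theta)$, take $y_t=x_t$ and a price $q_t\in[-\omega,\omega]$ at which it is demanded. Then $|p_t-q_t|\le2\omega\le8\theta|p_t-p_{t-1}|$. If $x_t\in X(v_t)$, there is nothing to prove.

It remains to treat
\begin{align}\label{E:case}
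|v_t-v_{t-1}|<\omega/(4\theta),\qquad x_t<\min X(v_t).
\end{align}
The case $x_t>\max X(v_t)$ follows by the reflection $(x,v)\mapsto(1-x,-v)$. It preserves \eqref{E:grid}, the conclusions of Lemma~\ref{L:cons}, and the form of the sweeps, which are all that we use.

\textit{Step 2: Choice of a sweep.} Let $\tau_1:=t-1$, $n_l:=n(\tau_l)$, and $\tau_{l+1}:=\tau_l-n_l$, until $0$ is reached. We have $n_{l+1}\ge2n_l$ while $\tau_{l+1}>0$, and $n(0)\ge t$. Induction gives
\begin{align}\label{E:age}
t-\tau_l\le n_l,\qquad t-\tau_{l+1}\le2n_l.
\end{align}
Let $\Delta_l:=|v_t-v_{\tau_l}|$, and let
\begin{align*}
\delta_l:=\min\{\omega,\ |v_{\tau_l}-v_{\tau_{l+1}}|\}
\end{align*}
if $\tau_l>0$ and $\delta_l:=\omega$ if $\tau_l=0$. Two of the sweeps of stage $\tau_l$ probed the buyer at the prices $v_{\tau_l}\pm\xi_j\delta_l$. Let $\ell$ be the first index with $\Delta_\ell<\theta^{-n_\ell}\delta_\ell$. It exists because stage $0$ qualifies.

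For $l<\ell$ we have $\delta_l\le\theta^{n_l}\Delta_l$. As long as $\Delta_l\le2\Delta_1$, this is less than $\omega$ by \eqref{E:case}, so that
\begin{align*}
|v_{\tau_l}-v_{\tau_{l+1}}|=\delta_l\le2\theta^{n_l}\Delta_1.
\end{align*}
The exponents $n_l$ are strictly increasing, so these steps sum to at most $4\theta\Delta_1$. By induction, $\Delta_1/2\le\Delta_l\le2\Delta_1$ for all $l\le\ell$. Write $\tau,n,\delta,\Delta$ for the quantities with index $\ell$, and note that $\delta>0$. Summing the steps from $l$ to $\ell-1$ gives
\begin{align}\label{E:near}
|v_{\tau_l}-v_\tau|\le8\theta^{n_l}\Delta,\qquad l<\ell.
\end{align}

\textit{Step 3: Price error.} Among the prices $v_\tau\pm\xi_j\delta$ with $0\le j\le J_n$, let $\pi$ be the smallest one exceeding $v_t$, and let $J$ be its index. It exists since $\Delta<\xi_{J_n}\delta$. Consecutive offsets have ratio $1+\theta$, and the central gap has length $2\theta^{2n}\delta$. Hence,
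\begin{align}\label{E:bracket}
\begin{split}
\pi-v_t&\le\max\{\theta\Delta,\ 2\theta^{2n}\delta\},\\
\Delta&\le(1+\theta)\xi_J\delta.
\end{split}
\end{align}
Let $(\pi_j,a_j,b_j)$ be the records of the sweep that contains $\pi=\pi_J$. Let $e_j:=b_j-a_j$, and choose $d_j\in X(\pi_j)\cap[a_j,b_j]$.

If $d_J\le x_t$, then by \eqref{E:case} and monotonicity, $x_t$ is demanded at some $q_t\in[v_t,\pi]$, and we take $y_t=x_t$. Otherwise, we take $(y_t,q_t)=(d_J,\pi)$. In both cases, $|p_t-q_t|\le\pi-v_t$.

By \eqref{E:pv}, $\theta\Delta\le2\theta|p_t-p_{t-1}|$. If $\tau=0$, then $2\theta^{2n}\delta\le\theta^t\Omega$. If $\tau>0$, then \eqref{E:pv} gives
\begin{align*}
\delta\le|p_t-p_\tau|+|p_t-p_{\tau-n}|,
\end{align*}
and both $\tau$ and $\tau-n$ are within $2n$ of $t$ by \eqref{E:age}. Thus \eqref{E:bracket} implies \eqref{E:tp}.

\textit{Step 4: Amount error.} Only the case $y_t=d_J>x_t$ remains. Lemma~\ref{L:cons} gives $x_t\ge a_J$, so $|x_t-y_t|\le e_J$. We bound $e_J$ by following the sweep backward.

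Let $R:=t-\tau\le n$. For $1\le r<R$, take the largest $l$ with $t-\tau_l\le r$, and put $t_r:=\tau_l$. Then $l<\ell$, so $t_r>\tau$, and $r+1\le2n_l$ by \eqref{E:age}. From \eqref{E:near} and \eqref{E:bracket},
\begin{align}\label{E:inside}
|v_{t_r}-v_\tau|\le8\theta^{n_l}(1+\theta)^{r+1}\xi_{J-r}\delta<\xi_{J-r}\delta,
\end{align}
because $8\theta(1+\theta)^2<1$.

Suppose that the prices $\pi_j$ increase with $j$. Then \eqref{E:inside} gives $v_{t_r}<\pi_{J-r}$, so $a_{J-r}\le x_{t_r}$ by Lemma~\ref{L:cons}. Also, $d_{J-r}\ge d_{J-r+1}\ge y_t$. Therefore,
\begin{align*}
-e_{J-r}\le a_{J-r}-d_{J-r+1}\le x_{t_r}-y_t.
\end{align*}
If the prices decrease, we obtain $b_{J-r}\ge x_{t_r}$ and $d_{J-r}\le d_{J-r+1}\le y_t$, so that
\begin{align*}
-e_{J-r}\le d_{J-r+1}-b_{J-r}\le y_t-x_{t_r}.
\end{align*}
Both $a_{J-r}$ and $b_{J-r}$ are anchors of probe $J-r+1$. In either case, \eqref{E:grid} yields
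\begin{align}\label{E:rec}
e_{J-r+1}\le\max\{\zeta,\ \theta e_{J-r},\ \theta|x_{t_r}-y_t|\}.
\end{align}
The same inequalities for $r=R-1$ show that the interval of record $J-R+1$ meets the segment between $y_t$ and $x_{t_{R-1}}$. Using the anchor $x_\tau$, we get
\begin{align}\label{E:end}
e_{J-R+1}\le\max\{\zeta,\ \theta|x_\tau-y_t|+\theta|x_{t_{R-1}}-y_t|\}.
\end{align}
For $R=1$ the interval contains $y_t$, and the last term is omitted.

Let $V:=\max_{1\le k\le t}\theta^k|x_t-x_{t-k}|$. Whenever $1\le t-s\le r$, we have $\theta^r|x_s-y_t|\le V+\theta e_J$. Combining \eqref{E:rec} for $r=1,\dots,R-1$ with \eqref{E:end} therefore gives
\begin{align*}
e_J\le\max\{\zeta,\ 2V+2\theta e_J\}.
\end{align*}
Hence $e_J\le\max\{\theta^T,3V\}$, which proves \eqref{E:tx}.
\end{proof}

Next, we express the errors through the points $(y_t,q_t)$ themselves. Let $\rho:=32\theta=2^{-8}$ and
\begin{align}\label{E:ab}
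\begin{split}
\alpha_t&:=\max\bigl\{\rho^t,\max_{1\le k\le t}\rho^k|y_t-y_{t-k}|\bigr\},\\
\beta_t&:=\max\bigl\{\rho^t\Omega,\max_{1\le k\le t}\rho^k|q_t-q_{t-k}|\bigr\}.
\end{split}
\end{align}

\begin{lemma}[Relative Errors]\label{L:rel}
For all $t$, $|x_t-y_t|\le\alpha_t$ and $|p_t-q_t|\le\beta_t$.
\end{lemma}
\begin{proof}
We use induction on $t$. The case $t=0$ is clear. For $t\ge1$, the triangle inequality gives $\alpha_{t-k}\le2\rho^{-k}\alpha_t$. By the induction hypothesis,
\begin{align*}
|x_t-x_{t-k}|\le|x_t-y_t|+3\rho^{-k}\alpha_t.
\end{align*}
Since $\theta^t\le\alpha_t/32$, \eqref{E:tx} yields
\begin{align*}
|x_t-y_t|\le8\theta|x_t-y_t|+\tfrac34\alpha_t,
\end{align*}
and the first claim follows from $8\theta\le1/4$. The same argument applies to $p_t/\Omega$ and $q_t/\Omega$.
\end{proof}

\subsection{Contraction}
In this subsection, $y_t,q_t,\alpha_t,\beta_t$ are vectors over all buyers. The regret of buyer $i$ at an amount $x$ and a price $p$ is
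\begin{align}
\gamma_i(x,p):=f_i(x)+px-\min_{y\in[0,1]}\{f_i(y)+py\}.
\end{align}
It is nonnegative, convex in each argument, and zero if $x\in X_i(p)$. It also satisfies the identity
\begin{align}\label{E:four}
\begin{split}
(x-x')(p-p')={}&\gamma_i(x,p)+\gamma_i(x',p')\\
&-\gamma_i(x,p')-\gamma_i(x',p).
\end{split}
\end{align}
For vectors, let $\Gamma(x,p):=\sum_i\gamma_i(x_i,p_i)$. We measure the distance between two stages by
\begin{align}\label{E:E}
\begin{split}
E(s,t):={}&\ip{x_s-x_t}{p_s-p_t}-\ip{y_s-y_t}{q_s-q_t}\\
={}&\ip{x_s-x_t}{p_s-p_t}+\Gamma(y_s,q_t)+\Gamma(y_t,q_s).
\end{split}
\end{align}
The equality follows from \eqref{E:four}. The three terms of the second line are nonnegative, the first by \eqref{E:mono}.

\begin{lemma}[Dimension-Free Contraction]\label{L:contr}
For all $0\le s,t\le T$, we have $E(s,t)\le16\bar\Omega\,4^{-\min\{s,t\}}$.
\end{lemma}
\begin{proof}
Let $K:=\max_{s,t}4^{\min\{s,t\}}E(s,t)$. Taking absolute values in \eqref{E:four} and summing over the buyers, we obtain, for any four stages,
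\begin{align}\label{E:rect}
\ip{|y_s-y_{s'}|}{|q_t-q_{t'}|}\le4K\,4^{-\min\{s,s',t,t'\}}.
\end{align}
Fix $s,t$ and let $\nu:=\min\{s,t\}$. By Lemma~\ref{L:rel} and the first line of \eqref{E:E},
\begin{align*}
E(s,t)\le{}&\ip{\alpha_s+\alpha_t}{|q_s-q_t|}+\ip{|y_s-y_t|}{\beta_s+\beta_t}\\
&+\ip{\alpha_s+\alpha_t}{\beta_s+\beta_t}.
\end{align*}
The right-hand side expands into eight inner products. In each of them, the amount factor of buyer $i$ is at most $1$ and its price factor is at most $\Omega_i$. Thus the buyers for which a factor $\alpha$ or $\beta$ equals its first entry in \eqref{E:ab} contribute at most $\rho^\nu\bar\Omega$.

For the other buyers, we bound each maximum over $k$ by the sum over $k$ and apply \eqref{E:rect}. Going back $k$ stages costs a factor of at most $4^k$ in \eqref{E:rect}. With $\kappa:=\sum_{k\ge1}(4\rho)^k=1/63$, these buyers contribute at most $4K\kappa4^{-\nu}$ to each of the first four products and $4K\kappa^24^{-\nu}$ to each of the last four. Consequently,
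\begin{align*}
4^\nu E(s,t)\le8\bar\Omega+16(\kappa+\kappa^2)K\le8\bar\Omega+K/2.
\end{align*}
Maximizing over $s,t$ gives $K\le16\bar\Omega$.
\end{proof}

From Lemmas~\ref{L:rel} and \ref{L:contr}, we obtain the main theorem.

\begin{theorem}[Round Complexity of Sign Sweep]\label{T:main}
Let Assumptions~\ref{A:feas} and \ref{A:range} hold, let $0<\eps\le1/4$, and let $T=22+\lceil\log_2(1/\eps)\rceil$. For every sequence of truthful answers, Sign Sweep returns an $\eps$-equilibrium after at most
\begin{align}
C\log_2(1/\eps)\,\bigl(\log_2\log_2(1/\eps)\bigr)^2
\end{align}
rounds, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Each power $2^k\le T$ equals $n(t)$ for at most $T/2^k$ stages $t\ge1$. Hence there are $O(T\log T)$ probes and $O(T\log^2T)$ rounds. The allocation $\bar x$ is feasible by convexity. It remains to bound the gap.

Let $\bar p:=\sum_tw_tp_t$, and fix a buyer. By Lemma~\ref{L:rel}, for each $t$, either $|x_t-y_t|\le\rho^t$, or
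\begin{align*}
x_t=y_t+c\,(y_t-y_{t-k}),\qquad |c|\le\rho^k,
\end{align*}
for some $1\le k\le t$. Substituting into \eqref{E:out} gives $\bar x=\sum_tw_t'y_t+r$, where $\sum_tw_t'=1$ and
\begin{align*}
|w_t'-w_t|&\le w_t\Bigl(\rho+\sum_{k\ge1}(2\rho)^k\Bigr)\le w_t,\\
|r|&\le\sum_tw_t\rho^t\le2^{1-T}.
\end{align*}
Thus $\bar x$ is within $2^{1-T}$ of a convex combination of the $y_t$ with weights at most $2w_t$. Likewise, $\bar p$ is within $2^{1-T}\Omega$ of a convex combination of the $q_t$ with weights at most $2w_t$.

For $|p|\le\omega/\theta$, the regret is $\Omega$-Lipschitz in $x$ and $1$-Lipschitz in $p$. Using convexity in each argument and summing over the buyers, we get
\begin{align}\label{E:G}
\Gamma(\bar x,\bar p)\le4\sum_{s,t}w_sw_t\Gamma(y_s,q_t)+2^{2-T}\bar\Omega.
\end{align}

Next, convexity of $\sigma$, \eqref{E:supply}, and \eqref{E:clip} give, for every $x\in[0,1]^N$,
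\begin{align*}
&f(x)+\ip{G\bar z}{x}-\sigma(\bar z)\\
&\quad\ge f(x)+\sum_tw_t\ip{p_t}{x-x_t}\\
&\quad\ge f(\bar x)-\Gamma(\bar x,\bar p)-\sum_tw_t\ip{p_t}{x_t-\bar x}.
\end{align*}
The last sum equals $\frac12\sum_{s,t}w_sw_t\ip{x_s-x_t}{p_s-p_t}$. Minimizing over $x$ and using \eqref{E:mono}, \eqref{E:E}, and \eqref{E:G}, we obtain
\begin{align*}
f(\bar x)-D(\bar z)\le2\sum_{s,t}w_sw_tE(s,t)+2^{2-T}\bar\Omega.
\end{align*}
Finally, $w_t\le2^{t-T}$ implies
\begin{align*}
\sum_{s,t}w_sw_t4^{-\min\{s,t\}}\le2\sum_tw_t4^{-t}\le2^{2-T}.
\end{align*}
By Lemma~\ref{L:contr}, the gap is at most $132\cdot2^{-T}\bar\Omega\le2^{22-T}W\le\eps W$.
\end{proof}

\subsection{Near Optimality}
The standard counting argument completes \eqref{E:main}.

\begin{lemma}[One Buyer]\label{L:low}
A possibly randomized protocol that finds an $\eps$-equilibrium of every instance within $R$ rounds, with probability at least $1/2$, has $R\ge\log_2(1/\eps)-2$.
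\end{lemma}
\begin{proof}
Take $N=M=1$, $G=u=1$, $S=(-\infty,1]$, and $f(x)=|x-a|$ with $a$ uniform on $[0,1]$. Success requires $|\bar x-a|\le\eps$. For each random seed there are at most $2^R$ outputs, so the success probability is at most $2^{R+1}\eps$.
\end{proof}

\begin{remark}
Minimizing a $1$-Lipschitz convex function on $[0,1]$ to accuracy $\eps$ takes $\Omega(\log(1/\eps))$ queries even when each query returns the exact value and a subgradient \cite{NY}. Hence, in the worst case, exact utilities and marginal utilities save at most a factor $O((\log\log(1/\eps))^2)$ over binary answers.
\end{remark}

\begin{remark}
In an Euler discretization of Sign PDGD with a fixed gain and step, an amount can reach at most $2R+1$ values within $R$ rounds. Its iterates therefore need $\Omega(1/\eps)$ rounds on the instances of Lemma~\ref{L:low}.
\end{remark}

\section{Imperfect Human Buyers}\label{S:robust}
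In this section, we allow buyers who cannot perceive small price differences or who contradict themselves. Buyer $i$ has \textit{tolerance} $\eta_i$ if each of its answers ``more'' at $(x,v)$ would be truthful at $(x,v-\eta_i)$, and each answer ``less'' would be truthful at $(x,v+\eta_i)$. In particular, it may answer arbitrarily when $|f_i'(x)+v|\le\eta_i$. The value $\eta_i=\infty$ permits any behavior. The supplier does not know the tolerances.

We add a filter to Sign Sweep. A buyer's answers ``more'' at $(x,v)$ and ``less'' at $(x',v')$ \textit{conflict} if $x>x'$ and $v>v'$. The filter initially stores ``more'' at $(1,-\omega_i)$ and ``less'' at $(0,\omega_i)$. A new answer is reversed if it conflicts with a stored one. It is then stored and passed to the protocol.

\begin{theorem}[Robustness]\label{T:robust}
With the filter and the same number of rounds as in Theorem~\ref{T:main}, the allocation $\bar x$ is feasible and
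\begin{align}
f(\bar x)-D(\bar z)\le\eps W+\sum_i\min\{\eta_i,2\omega_i\}.
\end{align}
\end{theorem}
\begin{proof}
Fix a buyer. If both possible answers to a question conflicted with stored answers, those stored answers would conflict with each other. Hence the stored answers never conflict. A reversed answer is implied by an earlier stored one through monotonicity, so all stored answers respect the tolerance $\eta$.

At the end of the run, for $y\in(0,1)$, let $m^-(y)$ be the largest price of a stored ``more'' with amount above $y$. Let $m^+(y)$ be the smallest price of a stored ``less'' with amount below $y$. Both functions are nonincreasing, and $-\omega\le m^-\le m^+\le\omega$. Let $h$ be the negative of the right derivative of the buyer's cost, and let $\hat h$ be the pointwise median of $m^-$, $h$, and $m^+$.

The function $\hat f(x):=-\int_0^x\hat h$ is convex and $\omega$-Lipschitz. Since $m^-\le\hat h\le m^+$, every stored answer is truthful for $\hat f$. The tolerance gives $m^-\le h+\eta$ and $m^+\ge h-\eta$, so $|\hat h-h|\le\min\{\eta,2\omega\}$.

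Theorem~\ref{T:main} applies to the costs $\hat f_i$. The gap is
\begin{align*}
\max_{x\in[0,1]^N}\{f(\bar x)-f(x)-\ip{G\bar z}{x}\}+\sigma(\bar z),
\end{align*}
and replacing $\hat f_i$ by $f_i$ changes it by at most $\sup|\hat h_i-h_i|$.
\end{proof}

\begin{remark}
Suppose that each answer respects the tolerance only with probability at least $2/3$, given the past. Repeat each question $O(\log(1/\eps))$ times and take the majority. By the Azuma--Hoeffding inequality, a given buyer then violates its tolerance somewhere in the run with probability at most $\eps$. By Theorem~\ref{T:robust}, the bound holds in expectation with an additional term $2\eps W$. The number of rounds is still independent of $N$ and $M$.
\end{remark}

\section{Conclusion}
In this paper, we determined the number of rounds needed for supply-demand coordination under binary human feedback, up to a factor $O((\log\log(1/\eps))^2)$. For separable convex costs, a market of any size can be coordinated with nearly as few questions per buyer as a single buyer requires.

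Several questions remain. First, we do not know whether the doubly logarithmic factor is necessary. Second, the constants were chosen to simplify the proofs and are far too large for direct use, so a practical version needs tuning and experiments. Third, the trial offers may be infeasible and the trial prices may be negative. The analysis does not cover settings in which every offer must be an executable trade.

\end{document}
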